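\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E\,}
\newcommand{\hE}{\widehat{\mathbf E}\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{\bf On the transition from sine to Poisson statistics for the singular values of powers of a complex Ginibre matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an $n\times n$ matrix with independent centered complex Gaussian entries of variance $1/n$, and let $s_1\ge\dots\ge s_n$ be the singular values of $X^m$, where $m$ grows with $n$. We prove that their local statistics, averaged over the position in the spectrum, undergo a transition at $m=n^{1/2+o(1)}$. If $\log n\ll m\ll\sqrt n$, the ratios of consecutive gaps converge in distribution to those of the sine process. If $m\ge n^{1/2+\delta}$ for some $\delta>0$, the points $ns_j^{2/m}$ converge locally to a Poisson process of intensity one.
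\end{abstract}

\section{Introduction}

Let $X$ be a complex Ginibre matrix of order $n$, that is, a matrix of independent standard complex Gaussian variables divided by $\sqrt n$. For a positive integer $m=m(n)$ write $s_1\ge\dots\ge s_n$ for the singular values of $W=X^m$, and put
\[
t_j=n\,s_j^{2/m},\qquad j=1,\dots,n .
\]
We study the gaps between neighbouring points $t_j$. Fix $d\ge1$, choose $k$ uniformly from $\{1,\dots,n-d-1\}$ and independently of $X$, and form the vector of gap ratios
\[
\mathcal R_n^{(m)}=\Big(\frac{t_{k+j}-t_{k+j+1}}{t_k-t_{k+1}}\Big)_{j=1}^d .
\]
The sine process is the determinantal point process with kernel $\frac{\sin\pi(a-b)}{\pi(a-b)}$. Let $0=y_0<y_1<\cdots$ be the nonnegative points of its Palm version, and let $\mathcal R^{\sin}=((y_{j+1}-y_j)/y_1)_{j=1}^d$. We prove the following.

\begin{thm}\label{main}
Let $X$ be a complex Ginibre matrix, let $d$ be fixed, and let $n\to\infty$.
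\begin{enumerate}
\item[(i)] If $m/\log n\to\infty$ and $m/\sqrt n\to0$, then $\mathcal R_n^{(m)}$ converges in distribution to $\mathcal R^{\sin}$.
\item[(ii)] Let $m\ge n^{1/2+\delta}$ for a fixed $\delta>0$, and let $t$ be uniform on $[0,n]$ and independent of $X$. Then $\sum_j\delta_{t_j-t}$ converges in distribution to the Poisson process of intensity one. Moreover, $(t_{k+j}-t_{k+j+1})_{j=0}^d$ converges in distribution to a vector $(\gamma_j)_{j=0}^d$ of independent exponential variables of mean one.
\end{enumerate}
\end{thm}

\begin{cor}
Let $m=\lfloor n^\alpha\rfloor$. The limit law of $\mathcal R_n^{(m)}$ is that of $\mathcal R^{\sin}$ for $0<\alpha<\frac12$, and that of $(\gamma_j/\gamma_0)_{j=1}^d$ for $\alpha>\frac12$.
\end{cor}

Both parts of the theorem are averaged over the spectrum, and part (i) does not identify the local density. The ranges $m=O(\log n)$ and $c\sqrt n\le m\le n^{1/2+o(1)}$ are not covered.

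Alexeev, G\"otze and Tikhomirov \cite{AGT1,AGT2} showed that, for fixed $m$ and general independent entries, the squared singular values of $X^m$ follow the Fuss--Catalan law. This is also the law for a product of $m$ independent matrices, and for every word of length $m$ in independent Ginibre matrices \cite{DP}. It is natural to ask how far a power continues to resemble an independent product. For a fixed noncomposite self-adjoint polynomial in Wigner matrices, Guionnet, Huang and Wang \cite{GHW} proved sine statistics in the bulk. For $m$ independent Ginibre factors there are determinantal formulas. Akemann, Burda and Kieburg \cite{ABK} and Liu, Wang and Wang \cite{LWW} used them to find a transition at $m\asymp n$, from the sine kernel to a rigid spectrum. By Theorem \ref{main}, the transition for powers comes much earlier, and it destroys level repulsion instead of reinforcing it.

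Less was known about growing powers. For fixed $n$ and $m\to\infty$, the numbers $s_j^{1/m}$ tend to the moduli of the eigenvalues \cite{Ya}, which are distributed as a set of independent variables \cite{Ko}. A direct comparison with these moduli gives (ii) for $m\gg n\log n$. For $m\ll n$ the error in that comparison is much larger than a gap. Seleznova and D\"ornemann \cite{SD}, extending a computation of the mean by Seleznova, showed that the moments of $n^{-1}\sum s_j^2$ leave their fixed-$m$ values at $m\asymp\sqrt n$. We know of no earlier result on the bulk spacings for $m=n^\alpha$ with $0<\alpha<1$.

The threshold comes from comparing two scales. The gaps between the numbers $\log s_j$ are of order $m/n$ on average, while the randomness of the eigenvectors couples these levels with strength $n^{-1/2}$.

For (i) we integrate out part of the eigenvectors. We then show, by exchanging two singular vectors, that a block of consecutive levels is conditionally close to an orthogonal polynomial ensemble. No local law is used. The reduction to such conditional ensembles goes back to Erd\H os, Ram\'irez, Schlein and Yau \cite{ERSY}, and we analyse them by the entire function method of Levin and Lubinsky \cite{LL,Lu}.

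For (ii) we reduce the problem to the eigenvalues in a thin annulus. The reduced operator resembles a power-law band matrix with $1/|i-j|$ hopping \cite{MFDQS}, but its diagonal is not independent of the hopping. We prove that its singular vectors are localized, using a self-consistent bound in the spirit of Aizenman and Molchanov \cite{AM}. Localization leads to Poisson statistics, as in Minami's work \cite{Mi}; we make this step through Mecke's characterization of the Poisson process \cite{Me}.

\section{Auxiliary results}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Constants $c,C$ may depend on fixed parameters, but not on $n$ or $m$. We put
\[
\ell=\log n,\qquad\eta=n^{-1/2}.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

\subsection{The Schur form}

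Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X$ in random order. For a set $K$ of indices, let $V_K$ be the span of the corresponding eigenvectors and $\Pi_K$ the spectral projection onto it. Put $\|v\|_K=\operatorname{dist}(v,V_K)$, and let $\langle\cdot,\cdot\rangle_K$ be the associated Hermitian form. We use three known facts; for the first two see \cite{HKPV}.

\smallskip
(A) The eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_ie^{-n|\lambda_i|^2}$. They form a determinantal process with a projection kernel. The $k$-point correlation function is at most $(n/\pi)^k$. The intensity is $(1+o(1))n/\pi$ on compact subsets of the unit disc, and $\operatorname{Var}\sum f(\lambda_i)\le\E\sum|f(\lambda_i)|^2$.

\smallskip
(B) Call an upper triangular matrix with given diagonal \emph{Gaussian triangular} if its entries above the diagonal are independent centered complex Gaussians of variance $1/n$. Condition on the eigenvalues and arrange them in any order. Orthonormalize the eigenvectors in this order, with independent uniform phases. In the resulting basis $X$ is Gaussian triangular. In particular, for disjoint $J$ and $K$, the action of $X$ on $(V_J,\|\cdot\|_K)$ is Gaussian triangular: put $K$ first and $J$ next.

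\smallskip
(C) We have $\Pr\{\|X\|>3\}\le e^{-cn}$. Let $\varkappa$ be the least condition number of a matrix that diagonalizes $X$. By \cite[Theorem 1.5 and Lemma 3.1]{BKMS},
\[
\Pr\{\varkappa>u\}\le Cn^3u^{-2}+e^{-cn}.
\]
The $k$-th singular value of $X^{\pm m}$ lies within a factor $\varkappa$ of the $k$-th largest of the numbers $|\lambda_j|^{\pm m}$.

\subsection{Removal of large and small eigenvalues}

The following lemma is deterministic, and it holds for negative $m$ as well.

\begin{lem}\label{reduce}
Let $O,J,I$ be a partition of $\{1,\dots,n\}$ with $|\lambda_j|^m\ge b$ on $O$ and $|\lambda_j|^m\le a$ on $I$. Let $\tilde s_k$, $|O|<k\le|O|+|J|$, be the decreasingly ordered singular values of
\begin{equation}\label{reduced}
W:(V_J,\|\cdot\|_I)\longrightarrow(V_J,\|\cdot\|_O),
\end{equation}
and let $\tilde s_k=\infty$ for $k\le|O|$. There are numbers $s_k'$, equal to zero for $k>|O|+|J|$, such that
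\[
|s_k-s_k'|\le\varkappa a\quad(k\le n),\qquad|1/s_k'-1/\tilde s_k|\le\varkappa/b\quad(k\le|O|+|J|).
\]
If $O$ is empty, we may take $b=\infty$.
\end{lem}

\begin{proof}
Let $s_k'$ be the singular values of $W-W\Pi_I$. The first bound follows from $\|W\Pi_I\|\le\varkappa a$. The nonzero $s_k'$ are the reciprocals of the singular values of
\[
W^{-1}:(V_{O\cup J},\|\cdot\|)\to(V_{O\cup J},\|\cdot\|_I).
\]
This operator differs from $W^{-1}\Pi_J$ by at most $\|W^{-1}\Pi_O\|\le\varkappa/b$ in norm. The operator $W^{-1}\Pi_J$ has kernel $V_O$, and on the quotient it induces the inverse of \eqref{reduced}.
\end{proof}

\section{The proof of the main result for $\log n\ll m\ll\sqrt n$}

Fix a small $\varepsilon>0$, and put $n_2=\lfloor(\frac12-\varepsilon)n\rfloor$ and $n_1=n-n_2$. Let $I$ index the $n_1$ eigenvalues of smallest modulus, and let $J$ index the others. In independent uniformly chosen orthonormal bases of $V_I$ and $V_I^\perp$ we have
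\[
X=\begin{pmatrix}X_1&T\\0&X_2\end{pmatrix},\qquad V_J=\{(Sv,v):v\in\mathbb C^{n_2}\},\qquad SX_2-X_1S=T .
\]
Introduce the matrices
\[
P=S^*S,\qquad M=X_2^m,\qquad H=M^*(1+P)M .
\]
Let $z_1>\dots>z_{n_2}$ be the eigenvalues of $H$, with unit eigenvectors $o_k$. They are the squared singular values of \eqref{reduced} with $O=\emptyset$. By (A), (C), Lemma \ref{reduce} and $m\gg\ell$, with probability $1-O(1/n)$ we have
\begin{equation}\label{zs}
z_k/s_k^2=1+O(\varkappa^2e^{-cm})=1+O(n^{-10}),\qquad|\log z_k|\le Cm,\qquad\varepsilon n\le k\le n_2-\varepsilon n .
\end{equation}
We first describe the law of $H$. Put $\beta=\|X\|+\|P^{-1}\|$.

\begin{lem}\label{density}
There is a constant $K_0$ with $\Pr\{\beta>K_0\}\le e^{-cn}$. There is also a $\sigma$-field $\mathcal F$ such that, given $\mathcal F$, the matrix $H$ has a density $e^{\Psi}$ on an open set of Hermitian matrices, $\beta$ is a function of $H$, and the following holds.

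Let $\beta(H)\le K$, and let $Z$ be Hermitian with $\|Z\|\le c(K)$. Then $H_Z=H^{1/2}(1+Z)H^{1/2}$ belongs to this open set, $\beta(H_Z)\le2K$, and
\begin{equation}\label{taylor}
\Psi(H_Z)=\Psi(H)+\Tr A(H)Z+O(n\|Z\|_2^2),\qquad\|A(H)\|\le Cn ,
\end{equation}
where $A(H)$ is Hermitian and the constants depend only on $K$.
\end{lem}

\begin{proof}
Condition on $X_1,X_2$ with norms at most $3$. Then $S$ has density proportional to $\exp(-n\|SX_2-X_1S\|_2^2)$. Hence we may write $S=S_0+G/6$, where $G$ is independent of $S_0$ and has independent Gaussian entries of variance $1/n$.

Fix $S_0$ and $\theta<1$. If $\|G\|\le3$, every unit vector with $\|Sv\|\le\theta$ satisfies $\|v\|+\|S_0v\|\le3$. The unit vectors with the latter property have a $\theta$-net, for the norm $\|v\|+\|S_0v\|$, of size at most $(7/\theta)^{2n_2}$. For each point $v$ of the net, $\Pr\{\|Sv\|\le2\theta\}\le(C\theta)^{2n_1}$. Since $n_1-n_2\ge2\varepsilon n$, a small $\theta$ gives the first claim.

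By (B), the density of $(X_1,X_2,T)$ is $e^{-n\|X\|_2^2}$ times a function of the spectra of $X_1$ and $X_2$. The same is true of $(X_1,X_2,S)$, because the Jacobian of $S\mapsto T$ depends only on these spectra. Write $S=UP^{1/2}$ with $U^*U=1$, so that $dS$ is proportional to $\det P^{n_1-n_2}\,dP\,dU$. Put
\[
b=UP^{1/2}U^*+1-UU^*,\qquad\tilde X_1=b^{-1}X_1b .
\]
The map $X_1\mapsto\tilde X_1$ preserves Lebesgue measure and the spectrum. Let $\mathcal F$ be generated by $U,\tilde X_1,X_2$. Since $T=b(UX_2-\tilde X_1U)$, the matrix $(b\oplus1)^{-1}X(b\oplus1)$ is $\mathcal F$-measurable. Given $\mathcal F$, the matrix $H$ is an affine function of $P>0$, and therefore
\[
\Psi=(n_1-n_2)\log\det P-n\|X\|_2^2+\text{const}.
\]

Passing from $H$ to $H_Z$ replaces $P$ by $P^{1/2}(1+D)P^{1/2}$, where
\[
D=FZF^*,\qquad F=P^{-1/2}(M^*)^{-1}H^{1/2},\qquad FF^*=1+P^{-1}.
\]
Up to unitary equivalence, it replaces $X$ by $(1+\hat D)^{1/2}X(1+\hat D)^{-1/2}$, where $\hat D=UDU^*\oplus0$. This gives the bound on $\beta(H_Z)$. Moreover,
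\[
\Psi(H_Z)-\Psi(H)=(n_1-n_2)\log\det(1+D)-n\Tr\big((1+\hat D)X(1+\hat D)^{-1}X^*-XX^*\big).
\]
Expanding in $D$ and using $\|F\|^2\le1+K$, we obtain \eqref{taylor}.
\end{proof}

Put $a_k=o_k^*A(H)o_k$ if $\beta\le2K_0$, and $a_k=0$ otherwise. Put $g_{jk}=\log(z_j/z_k)$. In the rest of this section $j$ is uniform among the integers in $[\varepsilon n,n_2-2\varepsilon n]$ and independent of $X$.

\begin{lem}\label{swap}
For every fixed $q\ge1$,
\[
ng_{j,j+q}^2\to0,\qquad g_{j,j+q}\,(a_j-a_{j+q})\to0\qquad\text{in probability}.
\]
Furthermore, $\Pr\{g_{j,j+1}\le n^{-5}\}\to0$.
\end{lem}

\begin{proof}
Write $g=g_{j,j+q}$. Summing over $j$ and using \eqref{zs}, we get
\begin{equation}\label{gap}
\E\min(g,1)\le Cm/n .
\end{equation}
Since $m^2/n\to0$, the first claim follows.

Let $H^\sharp$ be obtained from $H$ by exchanging the eigenvectors $o_j$ and $o_{j+q}$. This involution preserves Lebesgue measure. For a small constant $c$, consider the invariant event
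\[
\mathcal E=\{g\le c,\ \beta(H)\le2K_0,\ \beta(H^\sharp)\le2K_0\}.
\]
It contains $\{g\le c,\ \beta\le K_0\}$. On $\mathcal E$, formula \eqref{taylor} gives
\begin{equation}\label{Delta}
\Delta:=\Psi(H)-\Psi(H^\sharp)=g(a_j-a_{j+q})+O(ng^2).
\end{equation}
The involution changes the sign of $\Delta$, and
\[
e^{\Psi(H)}-e^{\Psi(H^\sharp)}=\tanh(\Delta/2)\,\big(e^{\Psi(H)}+e^{\Psi(H^\sharp)}\big).
\]
Using also $|a_k|\le Cn$, we obtain
\[
\E\Big[\frac\Delta g\tanh\frac\Delta2;\mathcal E\Big]=\E\Big[\frac\Delta g;\mathcal E\Big]\le\E(a_j-a_{j+q})+Cn\,\E\min(g,1)+o(1)\le Cm .
\]
In the last step, the average of $a_j-a_{j+q}$ over $j$ telescopes and is $O(1)$. Combined with \eqref{gap}, this shows that $\Delta\tanh(\Delta/2)$ is $O(m^2/n)$ in probability. Thus $\Delta\to0$, and \eqref{Delta} gives the second claim.

Finally, multiply $z_1,\dots,z_j$ by $e^u$, where $0\le u\le n^{-2}$. In the coordinates $(\log z_k,o_k)$ this is a translation, and the density is proportional to $e^\Psi\prod_kz_k\prod_{k<l}(z_k-z_l)^2$. On $\{\beta\le K_0\}$ it decreases at most by a constant factor, by \eqref{taylor}. The images of $\{g_{j,j+1}\le n^{-5}\}$ for $u=0,2n^{-5},4n^{-5},\dots$ are disjoint. Hence this event has probability $O(n^{-3})$.
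\end{proof}

Fix $N$, and let $E$ be the span of $o_{j+1},\dots,o_{j+N}$. Condition on $\mathcal F$, $j$, $E$ and the restriction of $H$ to $E^\perp$. The restriction $Y$ of $H$ to $E$ then has a law $\mu$ with density proportional to
\[
e^{\Psi(H)}\prod_{l\notin\{j+1,\dots,j+N\}}\det(Y-z_l)^2,\qquad z_{j+N+1}<Y<z_j .
\]

\begin{lem}\label{block}
There is a real number $\alpha$, determined by the conditioning, with the following property. Let $\nu$ be the probability law obtained from $\mu$ by replacing $e^{\Psi(H)}$ with $e^{\alpha\Tr Y/z_j}$. Then the total variation distance between $\mu$ and $\nu$ tends to zero in probability.
\end{lem}

\begin{proof}
Put $g=g_{j,j+N+1}$. For $j<i\le j+N$, one of $g_{ji}$ and $g_{i,j+N+1}$ is at least $g/2$. Thus Lemma \ref{swap} gives
\begin{equation}\label{osc}
ng^2\to0,\qquad g\max_{j<i\le j+N}|a_i-a_j|\to0 .
\end{equation}
Here, and in the rest of this proof, limits are in probability.

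Let $H_0$ and $H_1$ correspond to the scalar matrices $Y=z_j$ and $Y=z_{j+N+1}$. With probability tending to one, $\beta(H_0)\le2K_0$ and $g$ is small. Then \eqref{taylor} at $H_0$ applies to every admissible $Y$. Let $\alpha$ be the normalized trace of the compression of $A(H_0)$ to $E$, and put
\[
\Xi(Y)=\Psi(H)-\Psi(H_0)-\alpha\Tr(Y/z_j-1).
\]
Up to $O(ng^2)$, this is the trace of $Y$ against a fixed traceless matrix. The law $\nu$ is unitarily invariant, so Jensen's inequality gives $\int e^\Xi d\nu\ge1-o(1)$.

Next apply \eqref{taylor} at the actual matrix $H$, which commutes with $H_0$ and $H_1$. By \eqref{osc},
\[
\Psi(H)-\Psi(H_0)=a_j\Tr(Y/z_j-1)+o(1),\qquad\Psi(H_1)-\Psi(H_0)=-Nga_j+o(1).
\]
The expansion at $H_0$ gives $\Psi(H_1)-\Psi(H_0)=-Ng\alpha+o(1)$. Hence $g(\alpha-a_j)\to0$, and $\Xi(Y)\to0$ for the actual $Y$. It follows that
\[
\frac{d\mu}{d\nu}(Y)=\frac{e^{\Xi(Y)}}{\int e^\Xi d\nu}\le1+o(1).
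\]
The total variation distance equals $\int(1-d\nu/d\mu)_+\,d\mu$, so its expectation tends to zero.
\end{proof}

Under $\nu$, the eigenvalues of $Y$ form an ensemble of the kind treated in Lemma \ref{sine} of the Appendix. Choose a uniform index inside the block. Let $n\to\infty$ and then $N\to\infty$. Lemmas \ref{block} and \ref{sine} show that the gap ratios of $(z_k)$ at a uniform index in $[\varepsilon n,n_2-2\varepsilon n]$ converge to $\mathcal R^{\sin}$.

By Lemma \ref{swap}, with probability tending to one the logarithmic gaps involved are $o(1)$ and larger than $n^{-5}$. By \eqref{zs}, the corresponding ratios for $(t_k)$ differ from those for $(z_k)$ by factors $1+o(1)$.

For the lower half of the spectrum, apply the same argument to $X^{-m}$. Now $I$ indexes the $n_1$ eigenvalues of largest modulus, and $M=X_2^{-m}$. The order of the levels is reversed, but Lemma \ref{sine} holds for both orders. The two cases cover all but $O(\varepsilon n)$ indices. Letting $\varepsilon\to0$ proves part (i) of Theorem \ref{main}.

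\section{The proof of the main result for $m\ge n^{1/2+\delta}$}

We may assume that $\delta<\frac12$. Fix $\varepsilon>0$ and let $r\in[\varepsilon,1-\varepsilon]$. All estimates in this section are uniform in $r$ and $m$. Put
\[
x_0=m\log r,\qquad L=m\eta\,n^{-\delta/2}\ge n^{\delta/2},\qquad\rho=2nr^2/m .
\]
We study the numbers $\log s_k$ in $[x_0,x_0+L]$. Note that $\rho L\asymp n^{(1-\delta)/2}$.

\subsection{Clusters}

We shall group the eigenvalues into clusters and then move one cluster at a time. To keep the grouping fixed under these moves, we define it from a noisy observation of the spectrum. Let $\zeta_i$ be independent variables with density $e^{-|\zeta|}/2$, independent of $X$, and put
\[
u_i=m\log|\lambda_i|,\qquad\hat u_i=u_i+L\zeta_i,\qquad\hat\lambda_i=\lambda_ie^{L\zeta_i/m},\qquad p(u)=\frac1{2L}e^{-|u|/L}.
\]
Call $i$ a \emph{core} index if $|\hat u_i-x_0|\le L\ell^3$.

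The $k$-point correlation function of the $\hat\lambda_i$ is at most $(Cn)^k$. Hence a given disc of radius $2\eta n^{\delta/4}$ contains $k$ or more core points with probability at most $(C\ell^3n^{-\delta/4})^k$. Together with Lemma \ref{eig} of the Appendix and Markov's inequality, this shows that w.o.p.\ the configuration $(\hat\lambda_i)$ is \emph{regular} in the following sense:
\begin{itemize}
\item every disc of radius $\eta$ contains at most $C\ell^{2/3}$ of its points;
\item every disc of radius $\eta n^{\delta/4}$ contains at most $\ell^{1/3}$ core points;
\item conditionally on $(\hat\lambda_i)$, the bounds $\max|\zeta_i|\le\ell^2$ and $\varkappa\le e^{\ell^2}$ and the conclusions of Lemma \ref{eig} hold w.o.p.
\end{itemize}
We condition on a regular configuration and write $\hE$ for the conditional expectation.

Join two indices if $|\hat\lambda_i-\hat\lambda_j|\le\eta\ell^{-3}$. Also join two core indices if $|\hat\lambda_i-\hat\lambda_j|\le\eta\ell^{20}$. A \emph{cluster} is a connected component that contains a core index.

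By regularity, a component formed by edges of the first kind has at most $C\ell^{2/3}$ points, and a cluster has at most $\ell^{1/3}$ core points. Measuring distances with the $\hat\lambda_i$, we therefore have, for distinct clusters,
\[
|B|\le C\ell,\qquad\operatorname{diam}B\le\eta\ell^{21},\qquad\operatorname{dist}(B,B')\ge\eta\ell^{20}/2 .
\]
Define $a_{BB'}=\ell^3\eta/\operatorname{dist}(B,B')$. Covering the core annulus by discs of radius $\eta n^{\delta/4}$, we get
\begin{equation}\label{suma}
\sum_{B'\ne B}a_{BB'}\le C\ell^{3+1/3}\big(\ell^{-20}+\ell n^{-\delta/4}\big)\le\ell^{-16}.
\end{equation}

Split the indices outside the clusters into $O=\{i:\hat u_i>x_0\}$ and $I=\{i:\hat u_i<x_0\}$. For a family $\cJ$ of clusters, let $V_\cJ$ be the sum of the spaces $V_B$, $B\in\cJ$. Consider the operator
\[
W:(V_\cJ,\|\cdot\|_I)\longrightarrow(V_\cJ,\|\cdot\|_O).
\]
The sets $O$ and $I$ are the same for all $\cJ$. Write the singular value decomposition as $W\phi_k=e^{x_k}\psi_k$, and call the $x_k$ the \emph{levels} of $\cJ$. They are almost surely distinct. Define
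\[
\chi_k(B)^2=\tfrac12\big(\|\Pi_B\phi_k\|_I^2+\|\Pi_B\psi_k\|_O^2\big),\qquad\cS_B^\cJ=\sum_k\min\{\chi_k(B),2\}.
\]

\subsection{Motion of one cluster}

Fix $B\in\cJ$ and put $\cJ'=\cJ\setminus\{B\}$. Restrict $X$ to $V_O+V_I+V_\cJ$, and take its Schur form with $B$ last,
\[
\begin{pmatrix}X'&T\\0&X_B\end{pmatrix}.
\]
Let $\Theta_y$ multiply the block $X_B$ by $e^{y/m}$, leaving the other blocks and all other eigenvalues fixed. The spaces $V_O$, $V_I$ and $V_{\cJ'}$ do not move. The space $V_B$ becomes the graph of the solution of
\[
S(y)e^{y/m}X_B-X'S(y)=T .
\]
Define $\iota_y$ on $V_\cJ$ as the identity on $V_{\cJ'}$, and by $\iota_y(S(0)v,v)=(S(y)v,v)$ on $V_B$. The $m$-th power $W_y$ of the deformed matrix satisfies
\begin{equation}\label{intertwine}
W_y\iota_y=\iota_ye^{y\Pi_B}W .
\end{equation}
The next lemma is proved in the Appendix.

\begin{lem}\label{angles}
The following statements hold w.o.p., uniformly in $\cJ$ and $B$, for $K=O$ and for $K=I$.
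\begin{enumerate}
\item[(a)] If $v\in V_{B'}$ and $v'\in V_{B''}$, where $B',B''\in\cJ$ are distinct, then $|\langle v,v'\rangle_K|\le a_{B'B''}\|v\|_K\|v'\|_K$.
\item[(b)] The map $\iota_y$ is holomorphic in the disc $|y|\le m\eta n^{-\delta/8}$. There, for $v\in V_B$, $B'\in\cJ'$ and $v'\in V_{B'}$,
\[
\|\iota_yv\|_K\le n^{\delta/8}\|v\|_K,\qquad|\langle\iota_yv,v'\rangle_K|\le n^{\delta/8}a_{BB'}\|v\|_K\|v'\|_K .
\]
\end{enumerate}
\end{lem}

Let $\cG$ be the event that the conclusions of Lemmas \ref{angles} and \ref{eig} hold, that $\max|\zeta_i|\le\ell^2$, and that the off-diagonal entries of $X_B$ are at most $\ell\eta$ in modulus. It holds w.o.p.

On $\cG$, Cauchy's estimate gives, for $|y|\le L\ell^4$,
\begin{equation}\label{cauchy}
\|\partial_y\iota_yv\|_K\le\frac{Cn^{-\delta/4}}L\|v\|_K,\qquad|\langle\partial_y\iota_yv,v'\rangle_K|\le\frac{Cn^{-\delta/4}}La_{BB'}\|v\|_K\|v'\|_K .
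\end{equation}
For real $y$ in this range, the deformed matrix therefore satisfies (a) with an extra factor $2$. By \eqref{suma}, the spaces $V_{B'}$ are then almost orthogonal in both forms. In particular the projections $\Pi_{B'}$ have norm at most $2$ on $V_\cJ$, and
\begin{equation}\label{chisum}
\sum_{B'}\chi_k(B')^2=1+o(1),\qquad\sum_k\chi_k(B')^2\le C|B'|\le C\ell .
\end{equation}

\begin{lem}\label{quasi}
Let $Z\ge0$ be a function of the eigenvalues and of the above Schur form. If $Z\le2n$ and $-1\le y\le1$, then
\begin{equation}\label{q1}
\tfrac12\hE Z-o(1)\le\hE[Z\circ\Theta_y;\cG]\le2\hE Z .
\end{equation}
If $B=\{i\}$, then
\begin{equation}\label{q2}
\hE\Big[\int_{-L\ell^4}^{L\ell^4}(Z\circ\Theta_y)\,p(u_i+y-\hat u_i)\,dy;\ \cG\Big]\le(1+o(1))\,\hE Z .
\end{equation}
\end{lem}

\begin{proof}
Use as coordinates all the $u_j$ and the entries above the diagonal. By (A) and (B), their conditional density is proportional to
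\[
\prod_{j<k}|\lambda_j-\lambda_k|^2\prod_j|\lambda_j|^2e^{-n|\lambda_j|^2}p(u_j-\hat u_j)
\]
times the Gaussian density of those entries. Along an orbit, this density multiplied by the Jacobian of $\Theta_y$ has the form $q(y)\prod_{i\in B}p(u_i+y-\hat u_i)$. Put $z_i=e^{y/m}\lambda_i$. On $\cG$ we have, for $|y|\le L\ell^4$,
\[
m\,(\log q)'(y)=2\re\sum_{i\in B}z_i\Big(\sum_{j\notin B}\frac1{z_i-\lambda_j}-n\bar z_i\Big)+O(\ell^4).
\]
Every $\lambda_j$ with $j\notin B$ is at distance at least $\eta\ell^{-3}/2$ from $z_i$. By Lemma \ref{eig}, the expression in parentheses is thus $O(\ell^4/\eta)$. Hence $q(y)/q(0)=1+O(\ell^9n^{-\delta/2})$.

For $|y|\le1$, the product of the factors $p$ changes by a factor $1+O(\ell/L)$. A change of variables gives
\[
\hE[Z\circ\Theta_y;\cG]=(1+o(1))\,\hE[Z;\Theta_y\cG].
\]
This proves the upper bound in \eqref{q1}. Applied with $-y$ to the indicator of the complement of $\cG$, that bound shows that $\Theta_y\cG$ holds w.o.p. The lower bound follows.

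For $B=\{i\}$, the same change of variables gives
\[
\hE[(Z\circ\Theta_y)\,p(u_i+y-\hat u_i);\cG]\le(1+o(1))\,\hE[Z\,p(u_i-y-\hat u_i)].
\]
Integration in $y$ proves \eqref{q2}.
\end{proof}

\subsection{Localization of the singular vectors}

We work on $\cG$, with real $|y|\le L\ell^4$. Unprimed quantities refer to the deformed matrix, and a dot denotes $d/dy$. Primed quantities $x_l',\phi_l',\psi_l',\chi_l'$ refer to the family $\cJ'$; they do not depend on $y$. Introduce
\[
h_k=\sum_{B'\in\cJ'}a_{BB'}\chi_k(B'),\qquad h_l'=\sum_{B'\in\cJ'}a_{BB'}\chi_l'(B'),\qquad\bar h=\sum_lh_l'=\sum_{B'\in\cJ'}a_{BB'}\cS_{B'}^{\cJ'},
\]
and
\[
M(x)=\sum_lh_l'\Big(1+\frac1{|x-x_l'|}\Big),\qquad M(x_l')=\infty .
\]

We need two estimates. The first concerns the velocity of a level. By \eqref{intertwine} and first order perturbation theory,
\[
\dot x_k=\re\langle\Pi_B\psi_k,\psi_k\rangle_O+\re\langle\dot\iota_y\iota_y^{-1}\Pi_B\psi_k,\psi_k\rangle_O-\re\langle\dot\iota_y\iota_y^{-1}\Pi_B\phi_k,\phi_k\rangle_I .
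\]
Since $W_y$ commutes with $\Pi_B$, we have $\langle\Pi_B\psi_k,\psi_k\rangle_O=\langle\Pi_B\phi_k,\phi_k\rangle_I$. Lemma \ref{angles} and \eqref{cauchy} therefore give
\begin{equation}\label{velocity}
\dot x_k=(1+o(1))\chi_k(B)^2+O\big(\chi_k(B)h_k\big).
\end{equation}
By \eqref{suma} and \eqref{chisum}, it follows that $\sum_k|\dot x_k|\le C\ell$.

The second estimate concerns the Hermitian form
\[
Q_x(v,v')=\langle W_yv,W_yv'\rangle_O-e^{2x}\langle v,v'\rangle_I .
\]
Put $|v|_x=\|v\|_I+e^{-x}\|W_yv\|_O$. Let $v\in V_B$, and let $x$ differ from all $x_l'$. There is a unique vector $\Phi_x=v+\sum_lc_l\phi_l'$ that is $Q_x$-orthogonal to $V_{\cJ'}$. Its coefficients are
\[
c_l=\frac{e^{2x}\langle v,\phi_l'\rangle_I-e^{x_l'}\langle W_yv,\psi_l'\rangle_O}{e^{2x_l'}-e^{2x}}.
\]
Hence $|c_l|\,|\phi_l'|_x\le C|v|_x\,h_l'\coth(|x-x_l'|/2)$, and
\begin{equation}\label{cavity}
|\Phi_x-v|_x\le CM(x)\,|v|_x .
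\end{equation}
For $x=x_k$ and $v=\Pi_B\phi_k$ we have $\Phi_x=\phi_k$. Thus
\begin{equation}\label{lowerchi}
1/\chi_k(B)\le C(1+M(x_k)).
\end{equation}

\begin{lem}\label{loc}
For every family $\cJ$ and every $B\in\cJ$, we have $\hE\cS_B^\cJ\le C\ell$.
\end{lem}

\begin{proof}
Let $|y|\le1$. The levels with $\chi_k(B)\le1/n$ contribute at most $1$ to $\cS_B^\cJ$. Those with $\chi_k(B)\le C_1h_k$ contribute at most $C_1\sum_{B'}a_{BB'}\cS_{B'}^\cJ$. If the constant $C_1$ is large, all other levels satisfy $\chi_k(B)^2\le2\dot x_k$, by \eqref{velocity}. Using \eqref{lowerchi}, we get
\begin{equation}\label{recursion}
\cS_B^\cJ\le1+C\sum_{B'\in\cJ'}a_{BB'}\cS_{B'}^\cJ+C\sum_k|\dot x_k|\min\{n,1+M(x_k)\}.
\end{equation}
The function $M$ does not depend on $y$. The integral of the last sum over $y\in[-1,1]$ is therefore
\[
\int\min\{n,1+M(x)\}\,\mathcal N(x)\,dx,
\]
where $\mathcal N(x)$ counts the pairs $(k,y)$ with $x_k(y)=x$. The bound on the velocities gives $\int\mathcal N(x)\,dx\le C\ell$.

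We also need a pointwise bound on $\mathcal N$. Pull $Q_x$ back to the undeformed space by $\iota_y$. Let $Q(y)$ be its matrix with respect to the Hilbert norm $(\|Wv\|_O^2+e^{2x}\|v\|_I^2)^{1/2}$. The eigenvalues of $Q(0)$ are $\tanh(x_k(0)-x)$.

By \eqref{intertwine} and \eqref{cauchy}, $Q(y)$ extends holomorphically to $|y|\le4$, and its norm there is at most $C$. The form $Q(y)-Q(0)$ vanishes on $V_{\cJ'}\times V_{\cJ'}$, so its rank is at most $2|B|$. With $d(x)=\min_k|x-x_k(0)|$, we obtain
\[
|\det Q(y)/\det Q(0)|\le(C+C/d(x))^{2|B|}.
\]
Jensen's formula now gives $\mathcal N(x)\le C\ell\log(2+1/d(x))$.

The set where $d(x)\le n^{-4}$ contributes $o(1)$ to our integral. Outside it, $\mathcal N\le C\ell^2$. Separating the terms of $M$ with $|x-x_l'|\le1$, we find
\[
\int\min\{n,1+M\}\,\mathcal N\,dx\le C\ell(1+\bar h)+C\ell^2\sum_l\int_{-1}^1\min\Big\{n,\frac{h_l'}{|u|}\Big\}du\le C\ell+C\ell^3\bar h .
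\]

Let $\cS\le2n$ be the maximum of $\hE\cS_B^\cJ$ over all $\cJ$ and $B$. Integrate \eqref{recursion} over $y$ and take the expectation on $\cG$. By \eqref{q1} and \eqref{suma},
\[
\cS\le C\ell+C\ell^{-13}\cS .
\]
This proves the lemma.
\end{proof}

\subsection{The Poisson limit}

From now on $\cJ$ is the family of all clusters. Put $t(x)=ne^{2x/m}$, so that $t'(x)=(1+o(1))\rho$ for $|x-x_0|\le3L$. Put
\[
\mathcal X=[x_0+1,x_0+L-1],\qquad\xi_x=\sum_k\delta_{t(x_k)-t(x)} .
\]
Fix a compactly supported $C^1$ function $f\ge0$. Let $F(\xi)$ be either $e^{-\xi(f)}$ or $1-e^{-\xi(f)}$, where $\xi(f)=\int f\,d\xi$.

\begin{lem}\label{mecke}
With unconditional expectations,
\[
\E\sum_{k:\,x_k\in\mathcal X}F(\xi_{x_k}-\delta_0)\ge\rho\int_{\mathcal X}\E F(\xi_x)\,dx-o(\rho L).
\]
\end{lem}

\begin{proof}
Consider a cluster $B=\{i\}$ with one element and $|\hat u_i-x_0|\le L\ell$. Say that level $k$ \emph{belongs to} $i$ if $\chi_k(B)>\chi_k(B')$ for all $B'\ne B$. Let $Z_i$ be the part of the sum on the left that comes from levels belonging to $i$. We shall bound $\hE Z_i$ from below. We work on $\cG\cap\{\varkappa\le e^{\ell^2}\}$.

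Call $x$ \emph{free} if $M(x)\le1/\ell$. By Lemma \ref{loc} and \eqref{suma}, $\hE[\bar h;\cG]\le C\ell^{-15}$. Remove the $n^{-2}$-neighbourhoods of the $x_l'$ and apply Markov's inequality to $M$. This shows that
\begin{equation}\label{free}
\hE\big[\,|\{x:|x-x_0|\le2L,\ x\text{ is not free}\}|\,;\cG\big]\le CL\ell^{-14}.
\end{equation}

Let $v$ span the deformed space $V_B$, with $\|v\|_I=1$, and put $b(y)=\log\|W_yv\|_O$. By \eqref{cauchy} and the bound on $\varkappa$,
\[
b(y)=u_i+y+O(\ell^2).
\]
Let $N_y(x)$ and $N'(x)$ count the levels above $x$ for the deformed family $\cJ$ and for $\cJ'$, respectively. Put $\Gamma_y(x)=Q_x(\Phi_x,\Phi_x)$. By Sylvester's law of inertia,
\begin{equation}\label{inertia}
N_y(x)=N'(x)+\mathbf 1\{\Gamma_y(x)>0\}.
\end{equation}
If $x$ is free and $|b(y)-x|\ge1$, then \eqref{cavity} shows that $\Gamma_y(x)$ has the sign of $b(y)-x$.

By continuity, for every free $x\in\mathcal X$ there is $y=y(x)=O(L\ell^2)$ with $\Gamma_y(x)=0$ and $|b(y)-x|\le1$. For this $y$, the point $x$ is a level, and its singular vector is proportional to $\Phi_x$. By \eqref{cavity}, this level has $\chi(B)=1+o(1)$. It therefore belongs to $i$, and by \eqref{velocity} its velocity is $1+o(1)$.

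We claim that, for this $y$ and every free $x'\ne x$, the number $\Gamma_y(x')$ has the sign of $x-x'$. For $|x'-x|\ge2$ this has already been shown. For $|x'-x|<2$, note that $Q_x(\Phi_{x'},\Phi_x)=0$ and $Q_{x'}(\Phi_{x'},\Phi_x)=\Gamma_y(x')$. Hence
\[
\Gamma_y(x')=(e^{2x}-e^{2x'})\langle\Phi_{x'},\Phi_x\rangle_I ,
\]
and the last factor is $1+o(1)$ by \eqref{cavity}. This proves the claim.

Thus, at free points $x'$, we have $N_{y(x)}(x')=N'(x')+\mathbf 1\{x'<x\}$. If $|x-b(0)|>1+C/\rho$, then $N_0-N'$ is constant on the free points within distance $C/\rho$ of $x$. At almost all other points these differences are bounded by one, by \eqref{inertia}. Integration by parts now gives
\begin{equation}\label{insert}
\big|F(\xi_x\circ\Theta_{y(x)}-\delta_0)-F(\xi_x)\big|\le C\rho\,\big|\{x':|x'-x|\le C/\rho,\ x'\text{ is not free}\}\big| .
\end{equation}

Apply \eqref{q2} to $Z_i$ and change variables from $y$ to the level $x$, keeping only the solutions $y(x)$. At these solutions the velocity is $1+o(1)$, and $p(u_i+y-\hat u_i)=(1+o(1))p(x-\hat u_i)$. Using \eqref{free}, \eqref{insert} and $p\le1/L$, we obtain
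\begin{equation}\label{onesite}
\hE Z_i\ge(1-o(1))\int_{\mathcal X}p(x-\hat u_i)\,\hE F(\xi_x)\,dx-C\ell^{-14}.
\end{equation}

It remains to sum over $i$ and remove the conditioning. By (A), for $x\in\mathcal X$ the sum $\sum_{i=1}^np(x-\hat u_i)$ has mean $(1+o(1))\rho$ and variance $O(\rho/L)=o(\rho^2)$. The indices with $|\hat u_i-x_0|>L\ell$ contribute $o(\rho)$ to the mean.

The expected number of the remaining indices is $O(\rho L\ell)$. By the bound on the two-point correlation function, the expected number of them that are joined to another index is at most
\[
C\rho L\ell\,\big(\ell^{-6}+\ell^{23}n^{-\delta/2}\big)=o(\rho L).
\]
Hence the sum of $p(x-\hat u_i)$ over the indices considered in \eqref{onesite} equals $\rho+o(\rho)$ in $L^1$. Each level belongs to at most one index, so summing \eqref{onesite} proves the lemma.
\end{proof}

We now return to the singular values of $W$. W.o.p.\ we have $|u_j-x_0|\ge L\ell^3/2$ on $O\cup I$. By Lemma \ref{reduce}, in $[x_0-3L,x_0+3L]$ the levels and the numbers $\log s_k$ can be matched with error at most $e^{-L}$. Lemma \ref{mecke} therefore holds for the numbers $\log s_k$, with the sum taken over $[x_0,x_0+L)$.

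Define
\[
\mathcal L_n(f)=\frac1n\int_0^n\E e^{-\sum_jf(t_j-t)}\,dt,\qquad\mathcal L_n^0(f)=\frac1n\sum_k\E e^{-\sum_{j\ne k}f(t_j-t_k)} .
\]
Sum the inequality of Lemma \ref{mecke} over adjacent intervals covering $\varepsilon\le r\le1-\varepsilon$, and let $\varepsilon\to0$. The two choices of $F$ give
\[
\mathcal L_n^0(f)\ge\mathcal L_n(f)-o(1),\qquad1-\mathcal L_n^0(f)\ge1-\mathcal L_n(f)-o(1).
\]
Hence
\begin{equation}\label{palm}
\mathcal L_n^0(f)-\mathcal L_n(f)\to0 .
\end{equation}
Adding the two choices of $F$ also shows that, for fixed $C$, the expected number of $t_k$ outside $[C,n-C]$ is $o(n)$.

A fixed translation of $f$ changes $\mathcal L_n(f)$ by $O(1/n)$. For $0\le\theta\le1$ we therefore have
\begin{align*}
-\frac d{d\theta}\mathcal L_n(\theta f)&=\int f(a)e^{-\theta f(a)}\,\mathcal L_n^0\big(\theta f(\cdot+a)\big)\,da+o(1)\\
&=\mathcal L_n(\theta f)\int f(a)e^{-\theta f(a)}\,da+o(1),
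\end{align*}
where the errors are uniformly bounded. Solving this equation gives
\[
\mathcal L_n(f)\to\exp\Big(-\int(1-e^{-f(a)})\,da\Big),
\]
which is the Laplace functional of the Poisson process of intensity one. By \eqref{palm}, the process of the other points, seen from a uniformly chosen $t_k$, has the same limit. This gives the joint convergence of the gaps and completes the proof of Theorem \ref{main}.

\section{Appendix}

\subsection{Two bounds for the eigenvalues}

\begin{lem}\label{eig}
W.o.p.\ all eigenvalues lie in $|z|\le3$, every disc of radius $\eta$ contains at most $C\ell^{2/3}$ of them, and
\[
\Big|\sum_{j:\,|\lambda_j-\lambda_i|>\eta/2}\frac1{z-\lambda_j}-n\bar z\Big|\le\frac{C\ell^2}\eta\qquad\text{for all $i$ and all }|z-\lambda_i|\le\eta/4 .
\]
\end{lem}

\begin{proof}
The number of eigenvalues in a disc is a sum of independent Bernoulli variables, whose means are the eigenvalues of the kernel restricted to the disc \cite{HKPV}. As an operator, the kernel is dominated by that of the infinite Ginibre process. For a disc of radius $\eta$, the $k$-th mean is therefore at most $1/k!$. The probability of $2k$ or more points is then at most $(\sum_{j>k}1/j!)^k\le(k!)^{-k}$. Take $k=\lceil\ell^{2/3}\rceil$ and cover $|z|\le3$ by $O(n)$ discs.

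For the last claim, put
\[
h(u)=e^{-n\bar\lambda_iu}\prod_{j\ne i}\Big(1+\frac u{\lambda_i-\lambda_j}\Big).
\]
The quantity $e^{-n|u|^2}|h(u)|^2$ is the factor by which the density in (A) changes when $\lambda_i$ is shifted by $u$. Hence $\E|h(u)|^2=e^{n|u|^2}$. By subharmonicity and Markov's inequality, w.o.p.\ $|h|\le e^{\ell^2}$ on $|u|\le\eta$.

We use Landau's lemma \cite[\S3.9, Lemma $\alpha$]{Ti}. If $h$ is holomorphic and $|h(u)/h(0)|\le e^A$ on $|u|\le\eta$, where $A>1$, then
\[
\Big|\frac{h'(u)}{h(u)}-\sum_{w}\frac1{u-w}\Big|\le\frac{CA}\eta\qquad\text{for }|u|\le\eta/4,
\]
the sum being over the zeros with $|w|\le\eta/2$. Taking $A=\ell^2$ and $z=\lambda_i+u$ proves the claim.
\end{proof}

\subsection{The proof of Lemma \ref{angles}}

Condition also on the eigenvalues. We may assume that $\max|\zeta_i|\le\ell^2$ and that Lemma \ref{eig} holds. Then $|\lambda_i-\hat\lambda_i|=o(\eta\ell^{-3})$.

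For (a), apply (B) to $(V_{B'\cup B''},\|\cdot\|_K)$. W.o.p.\ all entries above the diagonal are at most $\ell\eta$, so together they have Hilbert--Schmidt norm at most $C\ell^2\eta$. The space $V_{B''}$ is the graph of the solution of $SX_{B''}-X_{B'}S=T$. The diagonal part of this equation dominates, and so $\|S\|_2\le C\ell^2\eta/\operatorname{dist}(B',B'')$. This proves (a).

For (b), pass to the quotient by $V_K$. The matrix becomes the Gaussian triangular matrix
\[
\begin{pmatrix}Z&T\\0&X_B\end{pmatrix},
\]
and $\Theta_y$ still multiplies $X_B$ by $e^{y/m}$. The eigenvalues of $Z$ may be arranged in any order. For $v\in V_B$, write $\|v\|_{(0)}$ for the norm of its last $|B|$ coordinates.

Fix an eigenvalue $z_0$ of $X_B$, and call $\lambda_j$ \emph{far} if $|\lambda_j-z_0|>\eta\ell^{30}$. Put
\[
c_j(z)=\frac{\eta^2}{|z-\lambda_j|^2},\qquad\log D=\sum c_j(z_0),
\]
where the sum runs over the far eigenvalues of $Z$. We bound $\iota_yv$ from above and $v$ from below in terms of $D^{1/2}\|v\|_{(0)}$.

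\smallskip
\emph{The upper bound.} Let $\mathcal C$ be the boundary of the union of the discs of radius $\eta\ell^{-3}/4$ around the eigenvalues of $X_B$. Its length is at most $\eta$, and its distance from every eigenvalue is at least $\eta\ell^{-3}/4$. The deformed space $V_B$ is the graph of
\begin{equation}\label{contour}
\frac1{2\pi i}\oint_{\mathcal C}(z-Z)^{-1}T\,(z-e^{y/m}X_B)^{-1}\,dz .
\end{equation}
A disc of radius $R\eta$ with $R\ge1$ contains at most $C\ell^{2/3}R^2$ eigenvalues. Dyadic summation gives, for $z\in\mathcal C$,
\begin{equation}\label{sums}
\begin{gathered}
\sum_j\min\{1,c_j(z)^2\}\le C\ell^{2/3},\qquad\sum_{\text{not far}}\log(1+c_j(z))\le C\ell^{2/3}\log\ell,\\
\sum_{\text{far}}c_j(z_0)\frac{\eta\ell^{21}}{|z_0-\lambda_j|}\le\ell^{-8}.
\end{gathered}
\end{equation}

Let $\tau$ be a Gaussian column with entries of variance $1/n$, independent of $Z$. Back substitution gives the product formula of \cite{BD}, whose expectation was found in \cite{CM}:
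\[
1+\|(z-Z)^{-1}\tau\|^2\overset d=\prod_j\big(1+\gamma_jc_j(z)\big).
\]
Here the product is over the eigenvalues of $Z$, and the $\gamma_j$ are independent exponential variables of mean one. For fixed $q$,
\[
\E(1+\gamma c)^q\le(1+c)^q\exp\big(C_q\min\{1,c^2\}\big).
\]
By \eqref{sums}, the variable $\|(z-Z)^{-1}T\|_2$ is therefore at most $n^{o(1)}D^{1/2}$ in every $L^q$. Apply the same formula to $X_B$ and average over $\tau$. This shows that $\eta\|(z-X_B)^{-1}\|_2$ is $n^{o(1)}$ in every $L^q$.

Using a net of mesh $1/n$ on $\mathcal C$ and a Neumann series, we obtain, w.o.p.,
\[
\|(z-e^{y/m}X_B)^{-1}\|\le n^{\delta/40}/\eta\qquad\text{for }z\in\mathcal C,\ |y|\le m\eta n^{-\delta/8}.
\]
Formula \eqref{contour} and the inequalities of Minkowski and Markov now give, w.o.p.\ and for all these $y$,
\begin{equation}\label{up1}
\|\iota_yv\|_K\le n^{\delta/10}D^{1/2}\|v\|_{(0)} .
\end{equation}

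To estimate the inner products, put $B'$ first, and write
\[
Z=\begin{pmatrix}X_{B'}&T'\\0&Z'\end{pmatrix},\qquad T=\begin{pmatrix}T_1\\T_2\end{pmatrix}.
\]
The first $|B'|$ rows of $(z-Z)^{-1}T$ are
\[
(z-X_{B'})^{-1}\big(T_1+T'(z-Z')^{-1}T_2\big).
\]
W.o.p.\ the first factor has norm at most $C/\operatorname{dist}(B,B')$ on $\mathcal C$. The Gaussian matrices $T_1,T'$ are independent of $Z',T_2$. So the second factor is at most $n^{o(1)}\eta D^{1/2}$ in every $L^q$. As before, w.o.p.,
\begin{equation}\label{up2}
|\langle\iota_yv,v'\rangle_K|\le n^{\delta/10}a_{BB'}D^{1/2}\|v\|_{(0)}\|v'\|_K .
\end{equation}

\smallskip
\emph{The lower bound.} Now put the far eigenvalues last in $Z$, and number them $1,\dots,\nu$ from the bottom. Let $\|v\|_{(j)}$ be the norm of the last $|B|+j$ coordinates of $v\in V_B$. Fix the last $|B|$ coordinates of $v$. The $j$-th of these rows of the invariance relation $XV_B\subset V_B$ gives
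\[
\|v\|_{(j)}^2=\|v\|_{(j-1)}^2+\eta^2\gamma_j\big\|(X-\lambda_j)^{-1}v\big\|_{(j-1)}^2 .
\]
The inverse is taken on $V_B$. Each row is independent of the rows below it, so the $\gamma_j$ are again independent exponential variables.

By (B), the action of $X$ on $V_B$ is Gaussian triangular in each of these norms. Hence, w.o.p., $X-z_0$ has norm at most $2\eta\ell^{21}$ on $V_B$ in all of them. It follows that
\[
\log\frac{\|v\|_{(\nu)}^2}{\|v\|_{(0)}^2}=\sum_{j=1}^\nu\log\Big(1+\gamma_jc_j(z_0)\Big(1+O\Big(\frac{\eta\ell^{21}}{|z_0-\lambda_j|}\Big)\Big)\Big).
\]
We have $\sum_{j\le\nu}c_j(z_0)^2\le\ell^{-59}$, and w.o.p.\ $\max\gamma_j\le\ell^2$. By \eqref{sums} and Bernstein's inequality, the right side is w.o.p.\ equal to $\log D+O(\ell^{-6})$.

Apply this to the $O(\ell^2)$ vectors needed for polarization in a fixed basis. Since $|B|\le C\ell$, we obtain, w.o.p.\ and for all $v\in V_B$ at once,
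\[
\|v\|_K^2\ge\|v\|_{(\nu)}^2\ge\tfrac12D\|v\|_{(0)}^2 .
\]
Together with \eqref{up1} and \eqref{up2}, this proves (b). \qed

\subsection{Orthogonal polynomial ensembles between two zeros of the weight}

\begin{lem}\label{sine}
Let $w(x)=e^{\alpha x}\prod_l(x-z_l)^2$, with real $\alpha$ and finitely many real $z_l$. Let $\mathcal I$ be the interval between two consecutive zeros of $w$. Let $N$ points in $\mathcal I$ have joint density proportional to $\prod_{i<j}(y_i-y_j)^2\prod_iw(y_i)$.

As $N\to\infty$, their vector of $d$ gap ratios at a uniform index, in either increasing or decreasing order, converges in distribution to $\mathcal R^{\sin}$. The convergence is uniform over all such $w$ and $\mathcal I$.
\end{lem}

\begin{proof}
It suffices to treat an arbitrary sequence of weights, and we may pass to subsequences. Write $w=e^{-2NQ}$. The function $Q$ is convex on $\mathcal I$ and infinite at its ends. Its equilibrium measure is supported on a compact interval, which we take to be $[-1,1]$ after an affine change of variable. The equilibrium density is
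\[
\sigma_N(x)=\frac{\sqrt{1-x^2}}{\pi^2}\int_{-1}^1\frac{Q'(x)-Q'(y)}{x-y}\,\frac{dy}{\sqrt{1-y^2}};
\]
see \cite[Chapter IV]{ST}. The difference quotient equals $N^{-1}\sum_l(z_l-x)^{-1}(z_l-y)^{-1}$. Consequently
\[
\sigma_N(x)=\frac2\pi\int\frac{\sqrt{1-x^2}}{1-2vx+v^2}\,\varpi_N(dv)
\]
for a probability measure $\varpi_N$ on $[-1,1]$. We may assume that $\varpi_N$ converges weakly. Then $\sigma_N$ converges, locally uniformly on $(-1,1)$, to a positive probability density $\sigma$.

Let $g(z)=\int\log(z-y)\sigma_N(y)\,dy$. For $z=(u+1/u)/2$ with $|u|<1$,
\begin{equation}\label{gprime}
g'(z)=\int\frac{2u}{1-uv}\,\varpi_N(dv),\qquad|g'(z)|\le4|z^2-1|^{-1/2}.
\end{equation}
Multiply $w$ by a constant so that $U=Q-\re g$ vanishes on $[-1,1]$. On the rest of $\mathcal I$ we have $U\ge0$ and $U''(x)\ge(1+|x|)^{-2}$.

The points form a determinantal process. Its kernel $K$ is the projection in $L^2(\mathcal I)$ onto the functions $f=P\sqrt w$, where $P$ is a polynomial of degree less than $N$. Take such an $f$ with norm one, and put $F=Pe^{-Ng}$. This function is bounded and holomorphic outside $[-1,1]$, and it vanishes at infinity. Its boundary values on $[-1,1]$ have modulus $|f|$. It is the Cauchy integral of its jump, so
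\begin{equation}\label{hardy}
\int_{\mathbb R}|F(x+iy)|^2\,dx\le4\qquad(y\ne0).
\end{equation}
By \eqref{gprime}, $N\re g$ varies by $O(1)$ on the disc of radius $|x^2-1|^{1/2}/N$ about $x$. The mean value inequality for $|P|^2$ on this disc gives
\begin{equation}\label{dominate}
K(x,x)=\sup_f|f(x)|^2\le CN\,e^{-2NU(x)}\,|x^2-1|^{-1/2}.
\end{equation}

Fix $x\in(-1,1)$, put $\varrho=N\sigma_N(x)$, and let $\tilde f(a)=\varrho^{-1/2}f(x+a/\varrho)$. The function $f$ extends to an entire function. By \eqref{gprime} and the Cauchy--Riemann equations,
\[
|f(z)|=|F(z)|\,e^{\pi|b|+o(1)},\qquad z=x+(a+ib)/\varrho,
\]
locally uniformly in $a$ and $b$. By \eqref{hardy}, the functions $\tilde f$ form a normal family. Every limit $h$ satisfies
\[
\|h\|_{L^2(\mathbb R)}\le1,\qquad\|h(\cdot+ib)\|_{L^2(\mathbb R)}\le2e^{\pi|b|}.
\]
Thus $h$ belongs to the Paley--Wiener space whose reproducing kernel is the sine kernel. For real $b$ it follows that $|h(b)|\le1$, and that $h(b)=1$ forces $h(a)=\frac{\sin\pi(a-b)}{\pi(a-b)}$.

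In particular $\limsup K(x,x)/N\le\sigma(x)$. On the other hand, $\int K(x,x)\,dx=N$. With \eqref{dominate} and dominated convergence, these facts give $K(x,x)/N\to\sigma(x)$ in $L^1(\mathbb R)$.

Put $K_x(a,b)=\varrho^{-1}K(x+a/\varrho,x+b/\varrho)$. On compact subsets of $(-1,1)$, the map $x\mapsto x+b/\varrho$ tends to the identity in $C^1$. Along a subsequence, therefore, $K_x(b,b)\to1$ for almost every $x$ and every rational $b$. Apply the case of equality above to $K_x(\cdot,b)/K_x(b,b)^{1/2}$. By normality, $K_x$ converges locally uniformly to the sine kernel for almost every $x$.

A uniformly chosen point has density $K(x,x)/N$. Given its position $x$, the other points, after rescaling, are determinantal with kernel
\[
K_x(a,b)-K_x(a,0)K_x(0,b)/K_x(0,0).
\]
Together with the point at the origin, they converge to the Palm version of the sine process. This process is symmetric under reflection, and the lemma follows.
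\end{proof}

\end{document}
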